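\documentclass{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\R}{\mathbb R}

\begin{document}

\title{Feedback Integrators of Arbitrary Order and \\ a Sharp Codimension Barrier for Analytic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
A feedback integrator alters a vector field off an invariant manifold, independently of the step size and of the numerical method, so that the manifold attracts. We show that such a feedback can also control the error along the manifold. Suppose that the manifold is compact and that the time derivatives of orders $2,\ldots,r$ of the trajectories are independent modulo its tangent spaces. Then one feedback and one output map give order at least $r$ to every consistent Runge--Kutta method, Euler's included, for all sequences of small steps. Every smooth flow on a compact manifold meets this condition after $r$ auxiliary variables are added. For a nonzero analytic vector field on a compact analytic submanifold, the order given to all methods cannot exceed the codimension plus one, and this bound is attained. For constant steps and no equilibria, a nonanalytic embedding made of flow-box coordinates renders all consistent Runge--Kutta methods conjugate to the exact flow up to a nearly exponentially small defect. We find the best order for the Suslov problem, the nonholonomic oscillator and generic tori of the symmetric free rigid body.
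\end{abstract}

\tableofcontents

\section{Introduction}

Feedback integrators were introduced by Chang, Jim\'enez and Perlmutter \cite{ChJiPe16} and carried over to nonholonomic mechanics by Chang and Perlmutter \cite{ChPe19}. One embeds the phase space in $\R^N$, takes a common level set $M$ of the constraints and the known first integrals, and alters the vector field off $M$ so that $M$ attracts. The new field depends neither on the step size nor on the method that will be applied to it. In this paper we determine how much accuracy can be built into a vector field in this way.

The guarantees in \cite{ChJiPe16,ChPe19}, like those of earlier stabilization techniques \cite{Ba72,AsChRe94}, concern the distance of the numerical trajectory from $M$. The error along $M$ is left to the method. It includes the phase error and the drift of every first integral that was not used in the feedback. This matters for nonholonomic systems, whose integrals are often unavailable in closed form, and for which the success of geometric integrators can depend on reversibility \cite{MoVe20}.

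The devices known to us for reducing this error are tied to a particular method. Modifying integrators \cite{ChHaVi07} reach any order by perturbing the vector field, but the perturbation contains the step size and the coefficients of the method. Projection onto $M$ retains the order of the underlying method \cite{No15}. It can raise the order on special problems when its direction is formed from the stages of the method, as shown for the harmonic oscillator in \cite{Ca15} and for relaxation methods in \cite{RaKe20}. These two papers are the closest to ours, since there too an invariant improves the motion along its level set.

Our construction can be summarized as follows. Let $M$ be a compact manifold, and call its embedding \emph{$r$-free} if the derivatives $\ddot z,\ldots,z^{(r)}$ of the trajectories are everywhere independent modulo the tangent space of $M$. A displacement along these derivatives leaves $M$, so it can be read off from the conserved quantities. We design the feedback so that, up to order $r$, every Runge--Kutta method displaces the state only in a way that these readings determine. A fixed output map $\pi$, which is never fed back into the computation, removes the displacement. Then \emph{every consistent Runge--Kutta method has order at least $r$}, even if the step size and the method, within a bounded family, change at each step (Theorem \ref{thm:order}). The feedback has the form $\tilde X-A\nabla V$ admitted in \cite{ChJiPe16,ChPe19}, and no differential equation is solved to construct it. Adding $r$ auxiliary variables makes any smooth flow on a compact manifold $r$-free (Corollary \ref{cor:aux}).

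There is a matching obstruction (Theorem \ref{thm:barrier}). When $\ddot z,\ldots,z^{(r)}$ are everywhere independent in $\R^N$, freeness is necessary as well as sufficient. For an analytic embedding and a nonzero analytic vector field, any smooth feedback that gives order $r$ to all methods satisfies
\[
r\le \operatorname{codim}M+1,
\]
and equality occurs for every $r\geq2$. Thus each constraint or first integral is worth at most one order of accuracy, and it can be worth exactly one.

With constant steps, and with accuracy measured up to a change of coordinates as in Butcher's effective order \cite{Bu69}, a fixed dimension can serve for all orders. If the flow has no equilibria, there are a smooth embedding and a feedback for which every consistent Runge--Kutta method is conjugate to the exact flow up to a defect $O(\exp(-c/(h\log^2h)))$ (Theorem \ref{thm:smooth}). This is an existence theorem and not an algorithm, since the embedding is made of flow-box coordinates. No analytic embedding has this property when the flow is analytic and has a nondegenerate periodic orbit (Theorem \ref{thm:rigid}).

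Section 2 contains the theory. Section 3 applies it to nonholonomic systems and computes the best order for three examples of \cite{ChJiPe16,ChPe19} in their original ambient spaces. On generic tori of the symmetric free rigid body, for instance, the usual conserved quantities suffice to make Euler's method of order six.

\section{The Order of Feedback Integrators}

\subsection{Feedback Integrators with Output}

Let $M$ be a compact smooth manifold of dimension $m$ without boundary, with a Riemannian distance $d$. Let $X$ be a smooth vector field on $M$ with flow $\varphi_t$, and let $\iota:M\to\R^N$ be a smooth embedding. We write
\[
X^l\iota(x)=\frac{d^l}{dt^l}\Big|_{t=0}\iota(\varphi_t x).
\]

\begin{definition}
A \emph{feedback integrator} for $(X,\iota)$ is a pair $(F,\pi)$, where $F$ is a smooth vector field on an open neighborhood $U$ of $\iota(M)$ and $\pi:U\to M$ is a smooth map, such that $F\circ\iota=X\iota$, $\pi\circ\iota=\operatorname{id}$, and $\iota(M)$ attracts exponentially. The last condition means that, for some $C,\lambda>0$, the flow $\phi_t$ of $F$ satisfies
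\[
\operatorname{dist}(\phi_tz,\iota(M))\le Ce^{-\lambda t}\operatorname{dist}(z,\iota(M))
\]
for all $t\geq0$ and all $z$ near $\iota(M)$.
\end{definition}

A Runge--Kutta method applied to $F$ is the map
\begin{equation}\label{RK}
\Phi_h(z)=z+h\sum_{j=1}^sb_jF(Z_j),\qquad Z_i=z+h\sum_{j=1}^sa_{ij}F(Z_j).
\end{equation}
All methods are assumed consistent, i.e. $\sum_jb_j=1$, and we put $c_i=\sum_ja_{ij}$. For an implicit method and small $h$, the stages are the unique solution near $z$. The map $\Phi_h(z)$ is smooth in $h$, $z$ and the coefficients. A family of methods is \emph{bounded} if its stage numbers and coefficients are bounded.

\begin{definition}\label{def:order}
A feedback integrator has \emph{order $r$} if for every Runge--Kutta method, every $x\in M$ and every $T>0$,
\[
\max_{0\le nh\le T}d\big(\pi(\Phi_h^n(\iota x)),\varphi_{nh}x\big)=O(h^r)\qquad\text{as }h\to0.
\]
\end{definition}

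Every feedback integrator has order one. Since Euler's method is among those tested, any higher order must come from the pair $(F,\pi)$.

\subsection{Design of Feedback Integrators of Order $r$}

\begin{definition}
Let $r\geq2$. The embedding $\iota$ is \emph{$r$-free} if, at every $x\in M$, the vectors $X^2\iota(x),\ldots,X^r\iota(x)$ are linearly independent modulo $d\iota(T_xM)$.
\end{definition}

The name is borrowed from the free maps of isometric embedding theory \cite{Gr86}. Suppose that $\iota$ is $r$-free. Let $\mathcal N_x$ be the orthogonal complement of
\[
d\iota(T_xM)\oplus\operatorname{span}\{X^2\iota(x),\ldots,X^r\iota(x)\}
\]
in $\R^N$, and let $P(x)$ be the orthogonal projection onto $\mathcal N_x$. For a polynomial $p(\zeta)=\sum_lp_l\zeta^l$ put
\[
[p](x)=\sum_lp_lX^l\iota(x).
\]
Identify $\kappa=(\kappa_2,\ldots,\kappa_r)\in\R^{r-1}$ with the polynomial $\kappa(\zeta)=\sum_{l=2}^r\kappa_l\zeta^l$. Give $\kappa_l$ the \emph{weight} $l-1$ and $\zeta$ the weight $0$. Let $E(\kappa,\zeta)$ be the sum of the terms of weight at most $r$ in the power series of $e^{\kappa(\zeta)}$, and define
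\begin{equation}\label{Psi}
\Psi(x,\kappa,\nu)=[E(\kappa,\cdot)](x)+\nu,\qquad x\in M,\quad\kappa\in\R^{r-1},\quad\nu\in\mathcal N_x.
\end{equation}
The exponential is suggested by linear stability theory, where the amplification factors of successive steps multiply, so that their logarithms add.

At $(x,0,0)$ the derivative of $\Psi$ is
\[
(\delta x,\delta\kappa,\delta\nu)\mapsto d\iota\,\delta x+\sum_{l=2}^r\delta\kappa_lX^l\iota+\delta\nu,
\]
which is invertible by freeness. Since $M$ is compact and $\iota$ is an embedding, $\Psi$ maps $\{|\kappa|^2+|\nu|^2<\delta_0\}$ diffeomorphically onto a neighborhood $U$ of $\iota(M)$ for some $\delta_0>0$. Choose any gain $k>0$. In these coordinates define the vector field $F$ and the output $\pi$ by
\begin{equation}\label{FI}
\dot x=X(x),\qquad\dot\kappa=-k\kappa,\qquad\dot\nu=(XP)(x)\nu-k\nu,\qquad\pi(x,\kappa,\nu)=x.
\end{equation}
Differentiating $P^2=P$ gives $P(XP)P=0$. Hence \eqref{FI} preserves the relation $P(x)\nu=\nu$, and $(XP)\nu$ is orthogonal to $\nu$. The function $|\kappa|^2+|\nu|^2$ is comparable to the squared distance from $\iota(M)$ and decays like $e^{-2kt}$. So $(F,\pi)$ is a feedback integrator, and it is analytic when $M$, $X$ and $\iota$ are. By the chain rule,
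\begin{equation}\label{F:formula}
F(\Psi(x,\kappa,0))=[E_1(\kappa,\cdot)](x),
\end{equation}
where $E_1$ is the sum of the terms of weight at most $r$ in $(\zeta-k\kappa(\zeta))e^{\kappa(\zeta)}$.

\begin{remark}
Let $\tilde X$ be the field \eqref{FI} with $k=0$. It has the first integral $V=\frac k2(|\kappa|^2+|\nu|^2)$, whose small sublevel sets are compact and whose critical set is $\iota(M)$. The gradient of $V$ in the metric $|\delta x|^2+|\delta\kappa|^2+|P\delta\nu|^2$ is $(0,k\kappa,k\nu)$. In Cartesian coordinates, therefore,
\[
F=\tilde X-A\nabla V
\]
with $A(z)$ symmetric and positive definite. This is the form of feedback allowed in \cite{ChJiPe16,ChPe19}, and their assumptions A1--A3 hold.
\end{remark}

We now analyze one step, of size $\tau$, and give $\tau$ the weight $1$. Let $\mathcal R$ be the ring of real polynomials in $\tau,\kappa_2,\ldots,\kappa_r$ modulo the monomials of weight greater than $r$. Let $\mathcal S\subset\mathcal R[\zeta]$ consist of the polynomials $\sum_{l\geq1}u_l\zeta^l$ in which every monomial of $u_l$ has weight at least $l$. Let $\mathcal S_2\subset\mathcal S$ be defined by $u_1=0$. The elements of $\mathcal S$ are nilpotent and have degree at most $r$ in $\zeta$. Both sets are $\mathcal R$-modules, and
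\[
\tau\zeta\in\mathcal S,\qquad\tau\kappa(\zeta)\in\mathcal S_2,\qquad\mathcal S\cdot\mathcal S\subset\mathcal S_2.
\]
We treat the result of the step as an additional stage, with $a_{s+1,j}=b_j$ and $c_{s+1}=1$.

\begin{lemma}\label{lem:algebra}
There are $\sigma_1,\ldots,\sigma_{s+1}\in\mathcal S_2$, depending polynomially on the coefficients of the method, such that in $\mathcal R[\zeta]$
\begin{equation}\label{formal}
e^{c_i\tau\zeta+\sigma_i}=1+\tau\sum_{j=1}^sa_{ij}\big(\zeta-k\kappa(\zeta)-k\sigma_j\big)e^{c_j\tau\zeta+\sigma_j},\qquad1\le i\le s+1.
\end{equation}
Moreover, $\sigma_i\equiv-kc_i\tau\kappa(\zeta)$ modulo $\tau^2$.
\begin{proof}
For $\sigma\in\mathcal S_2^{s+1}$ write the right side of \eqref{formal} as $1+g_i(\sigma)$. Then $g_i(\sigma)$ lies in $\mathcal S$, and its coefficient of $\zeta$ is $c_i\tau$. Hence
\[
T_i(\sigma)=\log(1+g_i(\sigma))-c_i\tau\zeta
\]
defines a map $T$ of $\mathcal S_2^{s+1}$ to itself. If $\sigma\equiv\sigma'$ modulo $\tau^n$, then $T\sigma\equiv T\sigma'$ modulo $\tau^{n+1}$. Since $\tau^{r+1}=0$ in $\mathcal R$, the iterate $\sigma=T^{r+1}(0)$ is a fixed point, which proves \eqref{formal}. Each $g_i$ is divisible by $\tau$, and hence so is each $\sigma_i$. It follows that $g_i\equiv c_i\tau(\zeta-k\kappa(\zeta))$ modulo $\tau^2$, which gives the last claim.
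\end{proof}
\end{lemma}

\begin{lemma}\label{lem:step}
Fix a bounded family of methods. Let $(x',\kappa',\nu')$ be the coordinates of $\Phi_\tau(\Psi(x,\kappa,\nu))$, where $\tau>0$, and put $\rho=\tau+\sum_{l=2}^r|\kappa_l|^{1/(l-1)}$. There is a constant $C$ such that, for all sufficiently small $\rho$ and $|\nu|$,
\begin{subequations}\label{step}
\begin{align}
d(x',\varphi_\tau x)&\le C\tau(\rho^r+|\nu|),\label{step:x}\\
|\kappa_l'-(1-k\tau)\kappa_l-\tau^2p_l(\tau,\kappa)|&\le C\tau(\rho^r+|\nu|),\qquad2\le l\le r,\label{step:kappa}\\
|\nu'|&\le(1-k\tau/2)|\nu|+C\tau\rho^r.\label{step:nu}
\end{align}
\end{subequations}
Here $p_l$ is a polynomial whose coefficients are bounded over the family and whose monomials have weights between $l-2$ and $r-2$.
\begin{proof}
First let $\nu=0$ and $z=\Psi(x,\kappa,0)$. Represent each $\sigma_i$ by its terms of weight at most $r$, so that it becomes a polynomial function of $(\tau,\kappa)$ with values in $\R^{r-1}$. Put
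\[
\hat Z_i=\Psi(\varphi_{c_i\tau}x,\kappa+\sigma_i,0),\qquad1\le i\le s+1.
\]
For smooth functions of $(\tau,\kappa)$, write $f\simeq g$ if their Taylor series at the origin agree in all weights up to $r$. By Taylor's formula, $X^l\iota(\varphi_{c\tau}x)\simeq[\zeta^le^{c\tau\zeta}](x)$. The coefficient of $\zeta^l$ in $\kappa+\sigma_i$ has weight at least $l-1$. So the terms omitted from $E$ and $E_1$ still have weight greater than $r$ when $\kappa+\sigma_i$ is substituted for $\kappa$. Thus \eqref{Psi} and \eqref{F:formula} give $z\simeq[e^\kappa](x)$ and
\[
\hat Z_i\simeq[e^{\kappa}e^{c_i\tau\zeta+\sigma_i}](x),\qquad F(\hat Z_i)\simeq[e^\kappa(\zeta-k\kappa-k\sigma_i)e^{c_i\tau\zeta+\sigma_i}](x).
\]
Multiplying \eqref{formal} by $e^\kappa$, we find that the residuals
\[
R_i=\hat Z_i-z-\tau\sum_{j=1}^sa_{ij}F(\hat Z_j)
\]
satisfy $R_i\simeq0$. They vanish identically at $\tau=0$. Hence $R_i/\tau$ is smooth and has no Taylor terms of weight less than $r$. Its Taylor polynomial of degree $r-1$ and the corresponding remainder are both $O(\rho^r)$. So $R_i=O(\tau\rho^r)$, uniformly in $x$ and in the method. The stage equations in \eqref{RK} are a uniform contraction for small $\tau$, and therefore $\Phi_\tau(z)=\hat Z_{s+1}+O(\tau\rho^r)$. By Lemma \ref{lem:algebra}, the coefficient of $\zeta^l$ in $\sigma_{s+1}$ is $-k\tau\kappa_l+\tau^2p_l$ with $p_l$ as stated. This proves \eqref{step} for $\nu=0$.

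The step is smooth in all variables and is the identity at $\tau=0$. Hence passing from $0$ to $\nu$ changes $x'$ and $\kappa'$ by $O(\tau|\nu|)$, which gives \eqref{step:x} and \eqref{step:kappa}. By consistency,
\[
\nu'=(1-k\tau)\nu+\tau(XP)\nu+\tau^2G(x,\kappa,\nu,\tau)
\]
with $G$ smooth. The last term is $O(\tau\rho^r)$ at $\nu=0$, and thus $O(\tau\rho^r+\tau^2|\nu|)$ in general. Since $(XP)\nu\perp\nu$, the sum of the first two terms has norm at most $(1-k\tau+O(\tau^2))|\nu|$. This gives \eqref{step:nu}.
\end{proof}
\end{lemma}

\begin{theorem}\label{thm:order}
If $M$ is compact and $\iota$ is $r$-free, then the feedback integrator \eqref{FI} has order $r$. More precisely, for every bounded family of Runge--Kutta methods there are $\bar h,C>0$ with the following property. Let $h\le\bar h$ and $z_0\in\iota(M)$. Let $z_{n+1}$ be obtained from $z_n$ by a step of any size $h_n\in(0,h]$ with any method of the family, which may depend on $n$. Then $z_n\in U$ for all $n\geq0$, and the outputs $x_n=\pi(z_n)$ satisfy
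\begin{equation}\label{main}
|z_n-\iota(x_n)|\le Ch,\qquad d(x_{n+1},\varphi_{h_n}x_n)\le Ch_nh^r.
\end{equation}
With $t_n=h_0+\cdots+h_{n-1}$, and for every Lipschitz first integral $I$ of $X$,
\begin{equation}\label{global}
d(x_n,\varphi_{t_n}x_0)\le Ct_ne^{Ct_n}h^r,\qquad|I(x_n)-I(x_0)|\le C\operatorname{Lip}(I)\,t_nh^r.
\end{equation}
\begin{proof}
We choose constants $C_2,\ldots,C_r,C_*$ such that, for small $h$, every step of size $\tau\le h$ maps the set
\[
\mathcal B_h=\{|\kappa_l|\le C_lh^{l-1}\ (2\le l\le r),\ |\nu|\le C_*h^r\}
\]
into itself. A monomial of weight exactly $l-2$ contains no $\kappa_j$ with $j\geq l$. On $\mathcal B_h$ we therefore have $|p_l|\le h^{l-2}(B_l+O(h))$, where $B_l$ depends only on $C_2,\ldots,C_{l-1}$, while the $O(h)$ term may depend on all the constants. Since $l\le r$, \eqref{step:kappa} gives
\[
|\kappa_l'|\le(1-k\tau)C_lh^{l-1}+\tau h^{l-1}(B_l+O(h)).
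\]
Define successively $C_l=(B_l+1)/k$. Then $C\rho^r\le B_*h^r$ on $\mathcal B_h$, where $C$ is the constant of Lemma \ref{lem:step} and $B_*$ is independent of $C_*$. Put $C_*=2B_*/k$. Finally, take $\bar h$ so small that Lemma \ref{lem:step} applies, $k\bar h<1$, and the $O(h)$ terms are at most $1$. The last display and \eqref{step:nu} show that $\mathcal B_h$ is mapped into itself.

Since $z_0\in\mathcal B_h$, all $z_n$ lie in $\mathcal B_h$, and \eqref{main} follows from \eqref{Psi} and \eqref{step:x}. For $t\geq0$ the map $\varphi_t$ has Lipschitz constant at most $e^{Ct}$, and $I\circ\varphi_t=I$. Summing the defects in \eqref{main} gives \eqref{global}.
\end{proof}
\end{theorem}

Freeness can always be achieved by running an oscillator alongside the system.

\begin{lemma}\label{lem:curve}
For every $r\geq2$ there is an analytic embedding $\Gamma$ of a circle $\operatorname{S}^1$ in $\R^r$ such that $\Gamma',\ldots,\Gamma^{(r)}$ are everywhere linearly independent.
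\begin{proof}
For $r=2j$ take $\Gamma(\theta)=(e^{i\theta},e^{2i\theta},\ldots,e^{ji\theta})$. If $\sum_{l=1}^rp_l\Gamma^{(l)}(\theta)=0$, then the real polynomial $p(\zeta)=\sum_{l=1}^rp_l\zeta^l$ has the $r+1$ roots $0,\pm i,\ldots,\pm ji$, so it vanishes.

For $r=2j+1$ take a large integer $L$ and
\[
\Gamma(\theta)=\big((L+\cos\theta)e^{i\theta/L},\ \sin\theta,\ e^{2i\theta},\ldots,e^{ji\theta}\big),\qquad\theta\in\R/2\pi L\mathbb Z.
\]
Rotate the first factor by $e^{-i\theta_0/L}$. As $L\to\infty$, the derivatives of orders $1,\ldots,r$ at $\theta_0$ then converge, uniformly in $\theta_0$, to those of the helix $(\cos\theta+i\theta,\sin\theta,e^{2i\theta},\ldots,e^{ji\theta})$. A relation among the latter forces $p_1=0$ and $p(\pm i)=\cdots=p(\pm ji)=0$. Again $p$ has $r+1$ roots, counted with multiplicity, so it vanishes.
\end{proof}
\end{lemma}

\begin{corollary}\label{cor:aux}
Let $X$ be any smooth vector field on a compact manifold $M$, let $\iota:M\to\R^N$ be any embedding, and let $r\geq2$. Then the field $(X,\partial_\theta)$ on $M\times\operatorname{S}^1$, embedded in $\R^{N+r}$ by $(\iota,\Gamma)$, has a feedback integrator of order $r$ with all the properties in Theorem \ref{thm:order}.
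\begin{proof}
If $\sum_{l=2}^r\kappa_l(X^l\iota,\Gamma^{(l)})$ is tangent to the embedded manifold, then $\sum_{l=2}^r\kappa_l\Gamma^{(l)}$ is a multiple of $\Gamma'$, so $\kappa=0$. Hence the embedding is $r$-free.
\end{proof}
\end{corollary}

\begin{remark}
Evaluating $F$ requires the derivatives $X^l\iota$ with $l\le2r+1$ and the local inversion of $\Psi$. We do not claim that this is cheaper than a classical method of order $r$. The content of Theorem \ref{thm:order} is that the accuracy can be placed entirely in the continuous-time system and its output.
\end{remark}

\subsection{The Codimension Barrier}

Let $(F,\pi)$ now be an arbitrary feedback integrator. We test it with the following methods. For $l\geq2$, let $\Xi_h$ be an explicit Runge--Kutta method of classical order at least $l$; such methods exist by extrapolation \cite[Section II.9]{HaNoWa93}. Put
\begin{equation}\label{test}
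\Phi^{[l]}_h=\Xi_h+\sum_{j=0}^l(-1)^{l-j}\binom lj\Xi_{jh}.
\end{equation}
An $l$-th difference annihilates constant and linear functions, so \eqref{test} is again a consistent explicit Runge--Kutta method. It has classical order $l-1$, with
\[
\Phi_h^{[l]}(z)=\phi_h(z)+h^l\gamma^{(l)}(0)+O(h^{l+1}),\qquad\gamma(t)=\phi_t(z).
\]
By the asymptotic expansion of the global error \cite[Theorem II.8.1]{HaNoWa93}, for $t=nh$ in a bounded interval and uniformly for $z$ near $\iota(M)$,
\begin{equation}\label{expansion}
\begin{aligned}
(\Phi_h^{[l]})^n(z)&=\gamma(t)+h^{l-1}\mathcal E_l(t,z)+O(h^l),\\
\mathcal E_l(t,z)&=\int_0^tD\phi_{t-u}(\gamma(u))\,\gamma^{(l)}(u)\,du.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:kernel}
If $(F,\pi)$ has order $r$, then $d\pi_{\iota(x)}(X^l\iota(x))=0$ for all $x\in M$ and $2\le l\le r$.
\begin{proof}
Take $z=\iota(x)$, fix $t>0$, and let $h=t/n\to0$ in \eqref{expansion}. Since $l-1<r$, Definition \ref{def:order} forces $d\pi_{\gamma(t)}\mathcal E_l(t,z)=0$. Divide by $t$ and let $t\to0$.
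\end{proof}
\end{lemma}

\begin{theorem}\label{thm:barrier}
Let $M$ be compact and $r\geq2$.
\begin{enumerate}
\item If $(X,\iota)$ has a feedback integrator of order $r$, then for every $x\in M$
\[
\operatorname{span}\{X^2\iota(x),\ldots,X^r\iota(x)\}\cap d\iota(T_xM)=\{0\}.
\]
In particular, if $X^2\iota,\ldots,X^r\iota$ are everywhere linearly independent, then a feedback integrator of order $r$ exists if and only if $\iota$ is $r$-free.
\item Suppose that $M$, $X$ and $\iota$ are analytic and that $X$ is not identically zero. Then every smooth feedback integrator of order $r$ satisfies
\begin{equation}\label{barrier}
r\le N-m+1.
\end{equation}
\item For every $r\geq2$ there is such an analytic system with an analytic feedback integrator for which equality holds in \eqref{barrier}.
\end{enumerate}
\begin{proof}
Since $d\pi\circ d\iota=\operatorname{id}$, the kernel of $d\pi_{\iota(x)}$ is a complement of $d\iota(T_xM)$, of dimension $N-m$. The first statement follows from Lemma \ref{lem:kernel} and Theorem \ref{thm:order}.

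For the second, take $x$ with $X(x)\neq0$. The curve $\gamma(t)=\iota(\varphi_tx)$ is analytic and bounded. Let $W$ be the span of all the vectors $\gamma''(t)$, $t\in\R$, and let $n=\dim W$. Linearly independent analytic functions have a Wronskian that is not identically zero. So there is a time $t_0$ at which $\gamma'',\ldots,\gamma^{(n+1)}$ form a basis of $W$.

Suppose that $n\le r-1$. Then $W\subset\ker d\pi_{\gamma(t_0)}$ by Lemma \ref{lem:kernel}, whereas $d\pi(\gamma'(t_0))=X(\varphi_{t_0}x)\neq0$. Hence some linear functional $f$ vanishes on $W$ and has $f(\gamma'(t_0))=1$. Then $f(\gamma(t))=t+\text{const}$, which contradicts the boundedness of $\gamma$. Thus $n\geq r$. The $r-1$ vectors $\gamma''(t_0),\ldots,\gamma^{(r)}(t_0)$ are therefore independent, and they lie in $\ker d\pi_{\gamma(t_0)}$. This proves \eqref{barrier}.

For the third, the curve of Lemma \ref{lem:curve} is $r$-free for $X=\partial_\theta$ and has codimension $r-1$.
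\end{proof}
\end{theorem}

In particular, for analytic systems the dimension of the ambient space must grow linearly with the order, as it does in Corollary \ref{cor:aux}.

\subsection{Accuracy Beyond All Orders at Constant Step Size}

We now keep the step size constant, choose the embedding freely, and allow a small method-dependent correction of the initial point. The idea is to arrange that near each point of $M$ some block of Cartesian coordinates moves uniformly along straight lines and determines the state. Every method integrates that block exactly. On the other blocks it acts as a quadrature rule, whose error is given by the Euler--Maclaurin formula and does not accumulate. The cross-section used below is of a standard kind; compare \cite{BoWa72}.

\begin{lemma}\label{lem:embedding}
Suppose that $X$ has no zeros, and let $e_1=(1,0,\ldots,0)$. There are an embedding $\iota=(f_0,\ldots,f_J):M\to(\R^{m+1})^{J+1}$, an open cover $U_0,\ldots,U_J$ of $M$, and an open neighborhood $B$ of a compact set $\Sigma$ that meets every orbit, such that:
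\begin{enumerate}
\item[(a)] $Xf_\alpha=e_1$ on $U_\alpha\cup B$;
\item[(b)] $\pi_\alpha\circ f_\alpha=\operatorname{id}$ on $U_\alpha$, for a smooth map $\pi_\alpha$ from an open neighborhood of $f_\alpha(U_\alpha)$ to $M$;
\item[(c)] $\|X^l\iota\|_{C^j}\le C_j\mu_l^l$ for all $l\geq1$ and $j\geq0$, where $\mu_l=\mu\,l\log^2(l+1)$ for a constant $\mu>0$.
\end{enumerate}
\begin{proof}
Choose finitely many closed discs $D_1,D_2,\ldots$, each in a transversal slice of a flow box, whose union meets every orbit. Suppose that $\Sigma$ is a finite disjoint union of closed transversal discs meeting every orbit through $D_1,\ldots,D_{i-1}$. An orbit meets $\Sigma$ only at isolated times. So each $y\in D_i$ is the center of a small closed disc $D_y$ in the slice such that $\varphi_t(D_y)$ stays in the box and misses $\Sigma$ for all $t$ in some open interval of small times. Cover $D_i$ by finitely many $D_y$, move them by distinct admissible times, and add them to $\Sigma$. By induction we obtain a finite disjoint union $\Sigma$ of transversal discs that meets every orbit.

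Enclose these discs in disjoint flow boxes, and translate their charts to have disjoint images. This gives a chart $y_0:O_0\to\R^m$ with $\Sigma\subset O_0$ and $Xy_0=e_1$. Choose open sets $\Sigma\subset B\Subset U_0\Subset O_0$. Cover $M\setminus U_0$ by open sets $U_\alpha\Subset O_\alpha$, $1\le\alpha\le J$, where $O_\alpha$ is disjoint from $\overline B$ and carries a chart $y_\alpha$ with $Xy_\alpha=e_1$. For $0\le\alpha\le J$, take $\chi_\alpha\in C_c^\infty(O_\alpha)$ equal to $1$ near $\overline{U_\alpha}$. Take also a smooth map $\tilde y_\alpha:M\to\R^m$ equal to $y_\alpha$ near $\operatorname{supp}\chi_\alpha$ and to $y_0$ near $\overline B$. Put $f_\alpha^0=(\tilde y_\alpha,\chi_\alpha)$ and $\iota^0=(f_0^0,\ldots,f_J^0)$. Then $Xf^0_\alpha=e_1$ near $\overline{U_\alpha}\cup\overline B$, and (b) holds with $\pi_\alpha(y,u)=y_\alpha^{-1}(y)$. In particular $\iota^0$ is an immersion. If $\iota^0(x)=\iota^0(x')$ and $x\in U_\alpha$, then $\chi_\alpha(x')=1$, so $y_\alpha(x')=y_\alpha(x)$ and $x'=x$. Thus $\iota^0$ is an embedding.

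To obtain (c) we smooth along the flow. Let $d_l=2/\mu_l$, a decreasing summable sequence. By \cite[Theorem 1.3.5]{Ho90}, the infinite convolution of the normalized indicator functions of $[-d_l/2,d_l/2]$ is an even smooth probability density $\omega$, supported in $|t|\le\sum_ld_l/2$, with
\[
\int|\omega^{(l)}|\,dt\le\frac{2^l}{d_1\cdots d_l}\le\mu_l^l.
\]
Set $\iota=\int\iota^0\circ\varphi_t\,\omega(t)\,dt$. For large $\mu$ the support of $\omega$ is small. Then $\iota$ is $C^1$-close to $\iota^0$ and hence is an embedding, and $f_\alpha=f^0_\alpha$ on $U_\alpha\cup B$ because $\omega$ is even. Finally, $X^l\iota=(-1)^l\int\iota^0\circ\varphi_t\,\omega^{(l)}(t)\,dt$, which gives (c).
\end{proof}
\end{lemma}

Let $\varpi$ be the nearest-point projection to $M$ for this embedding, and let $\{\rho_\alpha\}$ be a partition of unity subordinate to $\{U_\alpha\}$. Let $g\geq0$ be a smooth function, compactly supported in $B$ and positive on $\Sigma$. For $z=(z^0,\ldots,z^J)$ near $\iota(M)$ define
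\begin{subequations}\label{FI:smooth}
\begin{align}
\pi(z)&=\varpi\Big(\sum_\alpha\rho_\alpha(\varpi z)\,\iota(\pi_\alpha z^\alpha)\Big),\\
F(z)&=X\iota(\pi z)-k\,g(\pi z)\,\big(z-\iota(\pi z)\big).
\end{align}
\end{subequations}
Then $\pi\circ\iota=\operatorname{id}$ and $F\circ\iota=X\iota$. Write
\[
\epsilon(h)=\exp\Big(-\frac{c}{h\log^2h}\Big),
\]
where $c>0$ is a sufficiently small constant depending only on $\mu$.

\begin{lemma}\label{lem:conjugacy}
Fix $k>0$ and a Runge--Kutta method. For all small $h$ there is a smooth map $\iota_h:M\to\R^N$ such that $\pi\circ\iota_h=\operatorname{id}$, $\iota_h=\iota$ on $B$, and, for every $j$,
\begin{equation}\label{conjugacy}
\|\iota_h-\iota\|_{C^j}=O(h),\qquad\|\Phi_h\circ\iota_h-\iota_h\circ\varphi_h\|_{C^j}=O(\epsilon(h)).
\end{equation}
\begin{proof}
Define numbers $\beta_l$ by
\begin{equation}\label{bernoulli}
(e^\zeta-1)\sum_{l\geq0}\beta_l\zeta^l=\zeta\sum_{i=1}^sb_ie^{c_i\zeta}.
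\end{equation}
Then $\beta_0=1$, and the $\beta_l$ are bounded because the series converges for $|\zeta|<2\pi$. Let $\ell$ be the largest integer with $h\mu_{\ell+1}\le1/2$. For small $h$ it is at least a positive multiple of $1/(h\log^2h)$, so $2^{-\ell}\le\epsilon(h)$. Put
\[
\iota_h=\sum_{l=0}^\ell\beta_lh^lX^l\iota-\beta_1h\,(e_1,\ldots,e_1).
\]
The first estimate follows from (c), since $\sum_{l=1}^\ell(h\mu_l)^l\le h\sum_{l\geq1}2^{1-l}\mu_l$. By (a), the block $\iota_h^\alpha$ equals $f_\alpha$ on $U_\alpha\cup B$.

Fix $x\in M$, and put $x_i=\varphi_{c_ih}x$ and $Z_i=\iota_h(x)+h\sum_ja_{ij}X\iota(x_j)$. Suppose that $\rho_\alpha(\varpi Z_i)\neq0$. Then the short orbit segment containing $x$ and all the $x_j$ lies within $O(h)$ of $\operatorname{supp}\rho_\alpha$, and hence in $U_\alpha$. Consequently
\[
Z_i^\alpha=f_\alpha(x)+c_ih\,e_1=f_\alpha(x_i).
\]
This proves $\pi(Z_i)=x_i$, and the same argument gives $\pi(\iota_hx)=x$. If $g(x_i)\neq0$, the segment lies in $B$. The last display then holds for every $\alpha$, so $Z_i=\iota(x_i)$. In all cases $F(Z_i)=X\iota(x_i)$. Thus the $Z_i$ are the stages of the method, and
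\[
\Phi_h\circ\iota_h-\iota_h\circ\varphi_h=h\sum_ib_i\,X\iota\circ\varphi_{c_ih}-\sum_{l=0}^\ell\beta_lh^l\big(X^l\iota\circ\varphi_h-X^l\iota\big).
\]
Expand each term by Taylor's formula through total degree $\ell$ in $h$. The polynomial parts cancel by \eqref{bernoulli}. The remainder is the integral of $X^{\ell+1}\iota\circ\varphi_t$ against a measure supported in $|t|\le Ch$, of total variation at most
\[
h^{\ell+1}\Big(\sum_i\frac{|b_i||c_i|^\ell}{\ell!}+\sum_{l=0}^\ell\frac{|\beta_l|}{(\ell+1-l)!}\Big)\le Ch^{\ell+1},
\]
with $C$ independent of $\ell$. By (c) its $C^j$ norm is $O((h\mu_{\ell+1})^{\ell+1})=O(2^{-\ell})$.
\end{proof}
\end{lemma}

\begin{theorem}\label{thm:smooth}
Let $X$ be a smooth vector field without zeros on a compact manifold $M$. For the embedding of Lemma \ref{lem:embedding} and a sufficiently large gain $k$, the pair \eqref{FI:smooth} is a feedback integrator with the following property. Every Runge--Kutta method with a sufficiently small constant step $h$ satisfies \eqref{conjugacy}. If $z_0=\iota_h(x)$ or $z_0=\iota(x)$, then $z_n=\Phi_h^n(z_0)$ is defined for all $n\geq0$, and the outputs $x_n=\pi(z_n)$ satisfy
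\begin{equation}\label{pseudo}
d(x_{n+1},\varphi_hx_n)\le C\big(\epsilon(h)+he^{-nh}|z_0-\iota_h(x)|\big),
\end{equation}
where $C$ depends on the method but not on $h$, $n$ or $x$.
\begin{proof}
The open set $\{g>0\}$ meets every orbit. By compactness it meets every orbit segment of some fixed length $T$. Put
\[
\bar g=\frac1T\int_0^Tg\circ\varphi_t\,dt,\qquad\psi=\frac1T\int_0^T(T-t)\,g\circ\varphi_t\,dt.
\]
Then $\min\bar g>0$ and $X\psi=\bar g-g$.

Let $W_h(z)=z-\iota_h(\pi z)$, with $\iota_0=\iota$, and let $G_0=DW_0\cdot F$. The matrix $Q_x=DW_0(\iota x)=I-d\iota\,d\pi$ is a projection. Hence $DG_0(\iota x)=L_x-kg(x)Q_x$, where $L_x$ does not depend on $k$. Let $C_0=\max_x\|L_x\|$, and fix $k$ with $k\min\bar g\geq C_0+2$. This choice is independent of the method.

Let $G_h=(W_h\circ\Phi_h-W_h)/h$. By consistency and \eqref{conjugacy}, $\|G_h-G_0\|_{C^1}=O(h)$ near $\iota(M)$. For $z$ near $\iota(M)$ write $x=\pi(z)$, $\bar z=\iota_h(x)$, $w=z-\bar z$ and $\eta=h+|w|$. Since $W_h(z)-W_h(\bar z)=w$, we have $Q_xw=w+O(\eta|w|)$. Therefore
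\begin{equation}\label{linearized}
G_h(z)-G_h(\bar z)=L_xw-kg(x)w+O(\eta|w|).
\end{equation}
As $W_h$ vanishes on $\iota_h(M)$, \eqref{conjugacy} gives $hG_h(\bar z)=O(\epsilon(h))$. So $w'=W_h(\Phi_hz)=w+hG_h(z)$ satisfies
\[
|w'|\le\big(1+h(C_0-kg(x))+O(h\eta)\big)|w|+O(\epsilon(h)).
\]
Next, $\pi\circ\Phi_h$ is $O(h)$-close to $\pi$ in $C^1$, and $\pi(z)=\pi(\bar z)$. Together with \eqref{conjugacy}, this shows that $x'=\pi(\Phi_hz)$ satisfies
\begin{equation}\label{tangential}
d(x',\varphi_hx)=O(h|w|+\epsilon(h)).
\end{equation}
In particular $\psi(x')=\psi(x)+h(\bar g-g)(x)+O(h\eta)$. For $v=e^{-k\psi(x)}|w|$ and small $\eta$ we obtain
\[
v'\le\big(1+h(C_0-k\bar g(x))+O(h\eta)\big)v+O(\epsilon(h))\le(1-h)v+O(\epsilon(h)).
\]
Since $|w_0|=O(h)$, induction shows that $\eta$ remains small and that $|w_n|\le C(e^{-nh}|w_0|+\epsilon(h)/h)$ for all $n$. Now \eqref{pseudo} follows from \eqref{tangential}.

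Finally, along the flow of $F$ we have $\dot x=X(x)+O(|w|)$ and $\dot w=G_0(z)$, where $w=W_0(z)$. Formula \eqref{linearized} with $h=0$ gives $\frac d{dt}v^2\le-2v^2$ near $\iota(M)$. Hence $\iota(M)$ attracts exponentially.
\end{proof}
\end{theorem}

\begin{remark}
By \eqref{conjugacy}, the map $\pi\circ\Phi_h\circ\iota_h$ preserves every smooth invariant tensor field of $X$, such as a volume form or a symplectic form, up to $O(\epsilon(h))$. By \eqref{pseudo}, even from the uncorrected initial point $\iota(x)$, every Lipschitz first integral is preserved within $O(h)$ for $n\le h/\epsilon(h)$.
\end{remark}

The cutoff functions in this construction cannot be avoided. Call a nonconstant periodic orbit \emph{nondegenerate} if $1$ is an algebraically simple Floquet multiplier.

\begin{theorem}\label{thm:rigid}
Suppose that $M$, $X$ and $\iota$ are analytic and that $X$ has a nondegenerate periodic orbit. Let $(F,\pi)$ be any smooth feedback integrator. Then for infinitely many $l$ there are no maps $\iota_h:M\to\R^N$, converging uniformly to $\iota$ as $h\to0$, such that
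\begin{equation}\label{impossible}
\sup_M|\Phi_h^{[l]}\circ\iota_h-\iota_h\circ\varphi_h|=o(h^l).
\end{equation}
\begin{proof}
Let $\gamma(t)=\iota(\varphi_tx)$ be the orbit, $T$ its period, and $\mathcal M(t)=D\phi_T(\gamma(t))$. By exponential attraction, the multipliers transversal to $\iota(M)$ have modulus less than one. So $1$ is a simple eigenvalue of $\mathcal M(t)$. Let $\alpha(t)$ be the left eigenvector with $\alpha(t)\gamma'(t)=1$. It is $T$-periodic and satisfies $\alpha(T)D\phi_{T-t}(\gamma(t))=\alpha(t)$. The function
\[
f(u)=\int_0^T\alpha(t)\gamma(t+u)\,dt
\]
is analytic and periodic, and $f'(0)=T$. It is therefore not a polynomial, and for infinitely many $l\geq2$
\begin{equation}\label{drift}
\alpha(0)\,\mathcal E_l(T,\gamma(0))=f^{(l)}(0)\neq0.
\end{equation}

Suppose that \eqref{impossible} holds for such an $l$. Take $h=T/n$ and $z=\iota_h(x)$. Summing the defects over one period gives $(\Phi_h^{[l]})^n(z)=z+o(h^{l-1})$. Since $z\to\gamma(0)$, we can write $z=\gamma(u)+\xi$ with $\alpha(u)\xi=0$ and $u,\xi\to0$. Then \eqref{expansion} yields
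\[
(\mathcal M(u)-I)\xi+O(|\xi|^2)+h^{l-1}\big(\mathcal E_l(T,\gamma(0))+o(1)\big)=0.
\]
The map $\mathcal M(u)-I$ is uniformly injective on $\ker\alpha(u)$, so $\xi=O(h^{l-1})$. Apply $\alpha(u)$, divide by $h^{l-1}$, and let $h\to0$. The result contradicts \eqref{drift}.
\end{proof}
\end{theorem}

\section{Applications}

\subsection{Nonholonomic Systems with Compact Energy Levels}

Consider a mechanical Hamiltonian $H$ on $T^*Q$ and a constraint subbundle $\mathcal C\subset T^*Q$, as in \cite{ChPe19}. Let $M$ be a compact regular level set of $H|_{\mathcal C}$, let $X$ be the nonholonomic vector field on $M$, and embed $T^*Q$ in $\R^N$.

By Corollary \ref{cor:aux}, for every $r\geq2$ there is a feedback integrator of order $r$ in $\R^{N+r}$. Its output in $M$ satisfies the constraints and has the correct energy exactly. By \eqref{global}, any other Lipschitz first integral, known or not, drifts by $O(th^r)$ under every Runge--Kutta method with steps at most $h$. No symmetry, reversibility or invariant measure is used. If $Q$ is compact and the energy exceeds the maximum of the potential, then $X$ has no zeros and Theorem \ref{thm:smooth} applies as well.

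In the examples below we add no variables and determine the best order in the original ambient space. In each of them $\iota$ is the inclusion.

\subsection{The Suslov Problem on $\operatorname{SO}(3)$}

\paragraph{Equations of Motion.} Let $\mathbb I$ be the inertia tensor, let $e\cdot\mathbb Ie=1$, and put $\Omega=\mathbb I^{-1}\Pi$. With $\hat\Omega v=\Omega\times v$, the equations are
\[
\dot R=R\hat\Omega,\qquad\dot\Pi=\Pi\times\Omega-\big(e\cdot(\Pi\times\Omega)\big)\mathbb Ie.
\]
For $H_0>0$ let $M=\operatorname{SO}(3)\times\Lambda\subset\R^{3\times3}\times\R^3$, where $\Lambda$ is the ellipse $\{\Pi\cdot e=0,\ \Pi\cdot\Omega=2H_0\}$.

\paragraph{Feedback Integrators.} For $r=2$ and $\kappa=\kappa_2$, the construction \eqref{Psi}--\eqref{FI} reads
\begin{align*}
z&=\iota+\kappa X^2\iota+\tfrac12\kappa^2X^4\iota+\nu,\\
F(z)&=X\iota+\kappa(X^3\iota-kX^2\iota)+\kappa^2(\tfrac12X^5\iota-kX^4\iota)+(XP)\nu-k\nu,
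\end{align*}
where the right sides are evaluated at $x=\pi(z)$.

\begin{theorem}
For every $H_0>0$, the Suslov problem on $M\subset\R^{12}$ has a feedback integrator of order two and none of order three.
\begin{proof}
The matrix $R^T\ddot R$ has symmetric part $\hat\Omega^2\neq0$. So $X^2\iota$ is nowhere tangent to $M$, and Theorem \ref{thm:order} applies with $r=2$.

The vector $e\times\Omega$ spans the tangent line of $\Lambda$, so $\dot\Pi=f(\Pi)\,e\times\Omega$ with $f$ continuous on $\Lambda$. Since $\dot\Pi$ is even in $\Pi$, the function $f$ is odd, and it vanishes somewhere on the connected curve $\Lambda$. At such a point $\Omega$ is constant in time, and $X^3\iota=-|\Omega|^2X\iota$ is a nonzero tangent vector. Theorem \ref{thm:barrier} excludes order three.
\end{proof}
\end{theorem}

\subsection{The Nonholonomic Oscillator}

\paragraph{Equations of Motion.} For $(q,p)\in\R^3\times\R^3$ the equations are
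\[
\dot q=p,\qquad\dot p=-q+\frac{q_1+q_2q_3-p_2p_3}{1+q_2^2}\,(1,0,q_2).
\]
They conserve
\[
J=p_1+q_2p_3,\qquad H=\tfrac12(|q|^2+|p|^2),\qquad H_y=\tfrac12(q_2^2+p_2^2).
\]
For $0<H_{y0}<H_0$, the set $M=\{J=0,\ H=H_0,\ H_y=H_{y0}\}$ is a compact regular level set.

\begin{theorem}
For $0<H_{y0}<H_0$, the nonholonomic oscillator on $M\subset\R^6$ has a feedback integrator of order two and none of order three.
\begin{proof}
We have $dH_y(X^2\iota)=-2H_{y0}\neq0$, so $\iota$ is $2$-free.

The reflection $S(q,p)=(-q_1,q_2,-q_3,p_1,-p_2,p_3)$ reverses the flow and preserves $J$, $H$ and $H_y$. It fixes any point of $M$ with
\[
q_1=q_3=p_2=0,\quad q_2^2=2H_{y0},\quad p_1=-q_2p_3,\quad(1+q_2^2)p_3^2=2(H_0-H_{y0}).
\]
At such a point $S(X^3\iota)=-X^3\iota$, so $dJ$, $dH$ and $dH_y$ annihilate $X^3\iota$. The $p_2$-component of $X^3\iota$ is $q_2\neq0$. Thus $X^3\iota$ is a nonzero tangent vector, and Theorem \ref{thm:barrier} applies.
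\end{proof}
\end{theorem}

\subsection{The Symmetric Free Rigid Body}

\paragraph{Equations of Motion.} As in \cite{ChJiPe16}, consider
\[
\dot R=R\hat\Omega,\qquad\mathbb I\dot\Omega=\mathbb I\Omega\times\Omega
\]
in $\R^{3\times3}\times\R^3$, now with $\mathbb I=\operatorname{diag}(I_1,I_1,I_3)$. Take the spatial angular momentum to be $\mu e_3$, and let $R_j(\theta)$ be the rotation about the $j$-th axis. For $0<\vartheta<\pi$ let $M$ be the torus
\[
R=R_3(\theta_1)R_1(\vartheta)R_3(\theta_2),\qquad\Omega=\mu\,\mathbb I^{-1}R^Te_3.
\]
The flow on $M$ is $\dot\theta_j=\omega_j$, with $\omega_1=\mu/I_1$ and $\omega_2=\mu(I_3^{-1}-I_1^{-1})\cos\vartheta$. For $\omega_2\neq0$ the torus is a component of a level set of $R^TR$, the energy and the spatial angular momentum.

\begin{theorem}
If $0<\vartheta<\pi$ and $\omega_1\omega_2(\omega_1^2-\omega_2^2)\neq0$, then the symmetric rigid body on $M\subset\R^{12}$ has a feedback integrator of order six and none of order seven.
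\begin{proof}
The upper left $2\times2$ block of $R$ acts on $\mathbb C$ by
\[
w\mapsto\tfrac12(1+\cos\vartheta)e^{i(\theta_1+\theta_2)}w+\tfrac12(1-\cos\vartheta)e^{i(\theta_1-\theta_2)}\bar w.
\]
The other nonconstant entries of $R$ are $\sin\vartheta\,(\sin\theta_1,-\cos\theta_1)$ and $\sin\vartheta\,(\sin\theta_2,\cos\theta_2)$, and $\Omega$ is linear in $R$. Hence, up to an injective affine map,
\[
\iota=(e^{i\theta_1},e^{i\theta_2},e^{i(\theta_1+\theta_2)},e^{i(\theta_1-\theta_2)}).
\]
For real $\omega$ write $\kappa(i\omega)=u(\omega)+iv(\omega)$, with $u$ even and $v$ odd. The vector $[\kappa]=\sum_{l\geq2}\kappa_lX^l\iota$ is tangent to $M$ if and only if $u$ vanishes at $\omega_1$, $\omega_2$ and $\omega_1\pm\omega_2$, and
\begin{equation}\label{additive}
v(\omega_1\pm\omega_2)=v(\omega_1)\pm v(\omega_2).
\end{equation}
At least three of these four frequencies have distinct nonzero squares.

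Suppose that $\deg\kappa\le6$ and that $[\kappa]$ is tangent. Then $u/\omega^2$ is a quadratic polynomial in $\omega^2$ with three roots, so $u=0$. After division by $\pm\omega_1\omega_2(\omega_1\pm\omega_2)$, the two equations \eqref{additive} become
\[
3\kappa_3=5\kappa_5(\omega_1^2\pm\omega_1\omega_2+\omega_2^2).
\]
Hence $\kappa_3=\kappa_5=0$, and $\iota$ is $6$-free.

On the other hand, the two linear equations \eqref{additive} have a nonzero solution of the form $\kappa=\kappa_3\zeta^3+\kappa_5\zeta^5+\kappa_7\zeta^7$. The vector $[\kappa]$ is then tangent to $M$. It is nonzero, because $v/\omega^3$ has degree at most two in $\omega^2$ and cannot vanish at three distinct values of $\omega^2$. Theorem \ref{thm:barrier} excludes order seven.
\end{proof}
\end{theorem}

\section{Conclusion}

On a compact invariant manifold, a feedback that knows neither the method nor the step size can control the whole discretization error of its output. An $r$-free embedding yields order $r$ for all consistent Runge--Kutta methods with variable steps, and $r$ auxiliary variables always provide such an embedding. For nonzero analytic systems the order is at most the codimension plus one, and this bound is sharp. For constant steps and flows without equilibria, a smooth embedding of fixed dimension gives accuracy beyond all orders up to conjugacy. We do not know whether a smooth embedding of fixed dimension can give all orders with variable steps.

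\end{document}
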